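\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorema}{Theorem}
\renewcommand{\thetheorema}{\Alph{theorema}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\Rev}{\textnormal{\textsc{Rev}}}
\newcommand{\DRev}{\textnormal{\textsc{DRev}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{When Do Higher Valuations Raise the Revenue\\ from Multiple Goods?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller of several goods to one additive buyer may earn less when the buyer's valuations go up. We ask which changes in the valuations are safe, placing no restriction on the mechanisms. For any number of independent goods, we show that the optimal revenue is monotonic with respect to \emph{hazard-rate} dominance, and hence likelihood-ratio dominance, with no regularity assumptions. We then give two exact characterizations. First, for bounded one-good valuations $X$ and $Y$, replacing $X$ by $Y$ never lowers the revenue, whatever independent group of other goods is also for sale, if and only if $Y$ can stand in for $X$ in one two-good bundle. Second, a transformation of the value of a good never raises the revenue, under arbitrary correlation with other goods, if and only if it is a difference of two buyer payoff functions that vanish at zero; this extends to transformations of several goods. First-order dominance is far from sufficient: for every $C$, there is an example in which the value of one good, independent of the rest, rises by a factor of at least $C$ and the optimal revenue strictly falls.
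\end{abstract}

\tableofcontents

\section{Introduction}\label{s:intro}

A monopolist has several goods to sell to one buyer. The buyer's valuation is additive, and the seller knows only its distribution. Suppose that the seller can make his goods more valuable to the buyer at no cost. Should he do so?

With one good the answer is yes, because a posted price is optimal (Myerson 1981) and higher values mean more sales. With two goods the answer may be no. Hart and Reny (2015) showed that the optimal revenue can fall when the valuations rise in the sense of first-order stochastic dominance, even for two i.i.d.\ goods. The reason is that an optimal mechanism may charge a higher type less than a lower one.

Work on this phenomenon has followed two lines. One looks for conditions under which some optimal mechanism is \emph{monotonic}, i.e., has a nondecreasing payment function. The known conditions concern either the form of the optimal mechanism (Hart and Reny 2015; Bikhchandani and Mishra 2022), or special families of densities for two goods (Wang and Tang 2014; Bikhchandani and Mishra 2022). Ben Moshe, Hart, and Nisan (2022) showed how restrictive monotonic mechanisms are: for correlated goods they may earn only a negligible part of the optimal revenue. The other line bounds the size of the fall. It is at most a constant factor for independent goods (Rubinstein and Weinberg 2015; Yao 2018), and it is unbounded for correlated goods (Rubinstein and Weinberg 2015).\footnote{Jin and Lu (2026) prove that a duality-based upper bound on the revenue is monotonic for a unit-demand buyer, and that this fails for an additive buyer.}

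We leave the mechanisms unrestricted, and ask instead which \emph{changes of the valuations} are good for the seller. The starting point is that he may adapt his mechanism to the change.

\begin{example}\normalfont
\emph{Topping up.} Take the price list of Hart and Reny (2015): $1$ for the first good, $2$ for the second, and $4$ for both. Type $(1,2.5)$ buys the second good and pays $2$, while the higher type $(2,2.5)$ buys the first good and pays $1$. Now suppose that the value of the first good used to be capped at $1$, and the cap is lifted. The seller can let the buyer add the first good to any purchase for an extra $1$. No old type gains from this offer, and type $(2,2.5)$ now takes both goods and pays $3$.
\end{example}

This repair works for every mechanism and every cap. Moreover, lifting an independent \emph{random} cap is the same as an increase in the hazard-rate order. Writing $\Rev$ for the optimal revenue, we get (Theorem \ref{th:hr} in Section \ref{s:hr}):

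\begin{quote}
$\bullet$ \textbf{Result A.} \emph{Let $X$ and $Y$ be $k$-good valuations, each with independent coordinates. If $Y_i$ dominates $X_i$ in the hazard-rate order for every $i$, then}
\[
\Rev(Y)\ \geq\ \Rev(X).
\]
\end{quote}

The distributions may be discrete, irregular, or unbounded, and nothing needs to be known about the optimal mechanisms. In particular, the revenue from independent goods is monotonic along every family with a monotone likelihood ratio. Examples are uniform distributions (in either endpoint), gamma distributions (in shape or scale), and lognormal distributions (in location). Likewise, favorable news about one of the goods, in the sense of Milgrom (1981), never hurts the seller.

Hazard-rate dominance is sufficient but not necessary, and our main work is to find the exact condition. For one-good valuations $X$ and $Y$, say that $Y$ is \emph{better} than $X$ if $\Rev(Y,Z)\geq\Rev(X,Z)$ for every valuation $Z$ of any number of other goods that is independent of $X$ and of $Y$. The goods in $Z$ may be correlated among themselves. As in Blackwell's (1953) comparison of experiments, the definition ranges over all problems, yet it reduces to a single simulation condition (Theorem \ref{th:indep} in Section \ref{s:indep}):

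\begin{quote}
$\bullet$ \textbf{Result B.} \emph{Let $X$ and $Y$ take values in $[0,H)$. Consider selling $X$ in a bundle with one other good, at price $H$. Then $Y$ is better than $X$ if and only if there is a two-good mechanism for $Y$ and the other good that, at almost every value in $[0,H]$ of the other good, sells that good as often as the bundle does, and collects at least as much in expectation.}
\end{quote}

For finite supports this is a linear program of polynomial size. One direction of the proof turns a substitute for this one bundle into a substitute for every mechanism. The other builds a valuation $Z$ that refutes the comparison whenever no substitute exists.

When goods are correlated, the natural question concerns transformations of the valuations. Here the answer is explicit (Theorem \ref{th:corr} and Corollary \ref{c:slope} in Section \ref{s:corr}, where several goods may be transformed together):

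\begin{quote}
$\bullet$ \textbf{Result C.} \emph{A Borel function $\varphi:\R_+\to\R_+$ satisfies $\Rev(\varphi(Y),Z)\leq\Rev(Y,Z)$ for every joint distribution of one good $Y$ and any other goods $Z$ if and only if $\varphi$ is absolutely continuous, $\varphi(0)=0$, and the increases of its slope, starting from $0$, add up to at most $1$.}
\end{quote}

Thus convex or concave contractions that fix $0$ never help the seller. A contraction whose slope is first $1$, then $1/2$, and then $1$ again sometimes does.

Finally, Result B yields examples of nonmonotonicity without solving any multi-good problem. They show that first-order dominance is not rescued by a large margin or by regularity (Theorem \ref{th:neg} in Section \ref{s:neg}):

\begin{quote}
$\bullet$ \textbf{Result D.} \emph{For every $C\geq1$ there are bounded, strictly positive one-good valuations with $Y\geq C\cdot X$, and a multi-good valuation $Z$ independent of them, such that}
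\[
\Rev(Y,Z)\ <\ \Rev(X,Z).
\]
\emph{The same inequality can hold when $X$ is uniform and $Y$ first-order dominates $X$ and has an increasing hazard rate.}
\end{quote}

The valuations $Z$ that we construct have many goods, which are correlated among themselves, and the fall in revenue may be a small fraction of the total.

Section \ref{s:prelim} sets up the model. Sections \ref{s:hr}--\ref{s:neg} prove Results A--D in turn, and Section \ref{s:open} lists open problems. The linear program is in the Appendix.

\section{Preliminaries}\label{s:prelim}

\subsection{The Model}

We use the model of Ben Moshe, Hart, and Nisan (2022). A \emph{$k$-good random valuation} is a random vector $X$ in $\R_+^k$. A \emph{mechanism} $\mu=(q,s)$ consists of Borel functions $q:\R_+^k\to[0,1]^k$, the allocation, and $s:\R_+^k\to\R$, the payment. Its \emph{buyer payoff function} is $b(x):=q(x)\cdot x-s(x)$. All mechanisms are required to be individually rational (IR) and incentive compatible (IC):
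\[
b(x)\geq0\qquad\text{and}\qquad b(x)\geq q(x')\cdot x-s(x')\qquad\text{for all }x,x'.
\]
By IC we have $s\geq-b(\mathbf 0)$, and so $\E[s(X)]$ is well defined.

\begin{itemize}
\item $\Rev(X)$ is the supremum of $\E[s(X)]$ over all mechanisms.\footnote{Requiring $s\geq0$ does not change it; see Hart and Nisan (2017, Proposition 6).}
\item $\DRev(X)$ is the supremum over deterministic mechanisms, i.e., those with $q(x)\in\{0,1\}^k$ for all $x$.
\end{itemize}

We write $\Rev(X,Z)$ for the revenue from the concatenated valuation $(X,Z)$, where $Z$ is allowed to have no goods. We write $x\wedge y$ for the coordinatewise minimum, $|x|:=\sum_i|x_i|$, and $a_+:=\max\{a,0\}$.

We use three standard facts; see Hart and Reny (2015, Appendix A.1).

\begin{description}
\item[(F1)] The buyer payoff functions are exactly the functions $b:\R_+^k\to\R_+$ that are convex, nondecreasing, and nonexpansive (i.e., $|b(x)-b(x')|\leq|x-x'|$). An \emph{option} $(g,p)\in[0,1]^k\times\R$ \emph{supports} $b$ at $x$ if $g\cdot x'-p\leq b(x')$ for all $x'$, with equality at $x$. Choosing at each $x$ a supporting option with maximal $p$, with remaining ties broken lexicographically, gives a \emph{seller-favorable} mechanism with payoff function $b$.
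\item[(F2)] A Borel assignment of options that is IC and IR on a Borel subset of $\R_+^k$ extends to a mechanism. (The other types choose from the closure of its menu and the null option.)
\item[(F3)] For fixed $x_{-i}$, the function $q_i(x)$ is nondecreasing in $x_i$, and $b(x)=b(0,x_{-i})+\int_0^{x_i}q_i(t,x_{-i})\,\mathrm dt$.
\end{description}

\subsection{Stochastic Orders}

Let $X$ and $Y$ be one-good valuations, and put $\bar F(t):=\Prob[X>t]$ and $\bar G(t):=\Prob[Y>t]$. Then $Y$ \emph{first-order dominates} $X$ if $\bar G\geq\bar F$, and $Y$ \emph{dominates $X$ in the hazard-rate order} if
\begin{equation}\label{eq:hr}
\bar F(t)\,\bar G(t')\ \geq\ \bar F(t')\,\bar G(t)\qquad\text{for all real }t\leq t'.
\end{equation}
When there are densities, this says that the hazard rate of $Y$ is at most that of $X$. Likelihood-ratio dominance implies hazard-rate dominance, which implies first-order dominance (Shaked and Shanthikumar 2007, Chapter 1). The following representation is classical.

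\begin{lemma}\label{l:min}
If $Y$ dominates $X$ in the hazard-rate order, then $X$ is distributed as $Y\wedge T$ for some $T$ with values in $[0,\infty]$ that is independent of $Y$.
\end{lemma}

\begin{proof}
Taking $t<0$ in (\ref{eq:hr}) gives $\bar G\geq\bar F$. Put $\psi:=\bar F/\bar G$ where $\bar G>0$, and $\psi:=0$ elsewhere. Then $\psi$ is nonincreasing and right-continuous, and equals $1$ on $(-\infty,0)$. Take $T$ independent of $Y$ with $\Prob[T>t]=\psi(t)$. Then $\Prob[Y\wedge T>t]=\bar G(t)\psi(t)=\bar F(t)$.
\end{proof}

\section{Revenue under Hazard-Rate Dominance}\label{s:hr}

In this section we prove Result A, in a form that allows for an additional group of goods.

\begin{theorema}\label{th:hr}
\textbf{(i)} Let $Y$ be a $k$-good random valuation, with arbitrary correlation between the goods, and let $T$ be a random vector in $[0,\infty]^k$ that is independent of $Y$. Then
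\[
\Rev(Y\wedge T)\leq\Rev(Y).
\]
\textbf{(ii)} Let $X_1,\dots,X_k,Z$ be independent, and let $Y_1,\dots,Y_k,Z$ be independent, where $Z$ has any number of goods. If each one-good valuation $Y_i$ dominates $X_i$ in the hazard-rate order, then
\[
\Rev(X_1,\dots,X_k,Z)\leq\Rev(Y_1,\dots,Y_k,Z).
\]
Both statements hold for $\DRev$ as well.
\end{theorema}

\begin{proof}
(i) Fix a mechanism $(q,s)$ with payoff function $b$, and a vector $t\in[0,\infty]^k$. For a report $y$ put $x:=y\wedge t$, and define
\[
\hat q_i(y):=\begin{cases}1,&\text{if }y_i>t_i,\\ q_i(x),&\text{otherwise,}\end{cases}
\qquad\quad
\hat s(y):=s(x)+\sum_{i:\,y_i>t_i}t_i\,(1-q_i(x)).
\]
For $g\in[0,1]$ and finite $t_i$ we have
\[
\max\{g\,y_i',\ y_i'-t_i(1-g)\}=g\,(y_i'\wedge t_i)+(y_i'-t_i)_+.
\]
The first term attains the maximum when $y_i'\leq t_i$, and the second when $y_i'>t_i$. Therefore type $y'$ gets from reporting $y$ at most
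\[
q(x)\cdot(y'\wedge t)-s(x)+\sum_i(y_i'-t_i)_+\ \leq\ b(y'\wedge t)+\sum_i(y_i'-t_i)_+,
\]
and gets exactly the right-hand side from reporting $y'$. Thus $(\hat q,\hat s)$ is IC and IR, and it is deterministic if $(q,s)$ is.

Since $\hat s(y)\geq s(y\wedge t)$, we have $\E[s(Y\wedge t)]\leq\Rev(Y)$ for every $t$. By independence, integrating over $t$ gives $\E[s(Y\wedge T)]\leq\Rev(Y)$. The same argument applies to $\DRev$.

(ii) Take $T_1,\dots,T_k$ from Lemma \ref{l:min}, independent of each other and of $(Y,Z)$. Put infinite caps on the goods of $Z$, and apply (i).
\end{proof}

The extension $b(y\wedge t)+\sum_i(y_i-t_i)_+$ is used by Ben Moshe, Hart, and Nisan (2022, Example 5.2) to extend a particular quadratic mechanism. What matters here is that it applies to every mechanism, and that the cap may be random.

A consequence is that optimal mechanisms for independent goods, which need not be monotonic, are always monotonic in an average sense.

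\begin{corollary}\label{c:avg}
Let $(q,s)$ be an optimal mechanism for $X$, with $\Rev(X)<\infty$, and let $X_i$ be independent of the group of other goods. Then $\E[s(X)\mid X_i>t]$ is nondecreasing in $t$ wherever it is defined.
\end{corollary}

\begin{proof}
Let $t<t'$. We may assume that $\alpha:=\Prob[t<X_i\leq t']$ and $\alpha':=\Prob[X_i>t']$ are positive. Obtain $X'$ from $X$ by moving the probability that $X_i$ puts above $t'$ to $(t,t']$, in proportion to the probability already there, keeping independence. The ratio $\Prob[X_i'>r]/\Prob[X_i>r]$ equals $1$ for $r\leq t$, equals
\[
\frac{\alpha+\alpha'}{\alpha}\left(1-\frac{\alpha'}{\Prob[X_i>r]}\right)
\]
for $t\leq r\leq t'$, and vanishes afterwards. It is thus nonincreasing, and Theorem \ref{th:hr} gives $\E[s(X')]\leq\Rev(X)=\E[s(X)]$. This says that $\E[s(X)\mid t<X_i\leq t']\leq\E[s(X)\mid X_i>t']$, which proves the claim.
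\end{proof}

\section{Characterization for an Independent Good}\label{s:indep}

We now determine exactly when one good is better than another.

\begin{theorema}\label{th:indep}
Let $X$ and $Y$ be one-good random valuations with values in $[0,H)$, where $H<\infty$. The following are equivalent.
\begin{description}
\item[(i)] $\Rev(X,Z)\leq\Rev(Y,Z)$ for every random valuation $Z$, with any number of goods, that is independent of $X$ and of $Y$.
\item[(ii)] The same holds for every such $Z$ with finite support.
\item[(iii)] There is a two-good mechanism $(q,s)$ such that, for almost every $w\in[0,H]$,
\[
\E[q_2(Y,w)]=\Prob[X+w\geq H]\qquad\text{and}\qquad\E[s(Y,w)]\geq H\cdot\Prob[X+w\geq H].
\]
\end{description}
\end{theorema}

Clearly (i) implies (ii). We prove that (iii) implies (i) in Section \ref{sus:suff}, and that (ii) implies (iii) in Sections \ref{sus:cost} and \ref{sus:nec}.

\subsection{From One Bundle to All Mechanisms}\label{sus:suff}

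Let $(q,s)$ satisfy (iii), and let $b$ be its payoff function. We change variables to $r:=H-w\in[0,H]$, the value that the first good needs in order for the bundle to sell. Put
\[
a(y,r):=q_1(y,w),\quad\theta(y,r):=q_2(y,w),\quad d(y,r):=s(y,w)-H\,q_2(y,w),\quad B(y,r):=b(y,w).
\]
Then $B$ is convex and nonnegative, and IC reads
\begin{equation}\label{eq:ic}
B(y',r')\ \geq\ a(y,r)\,y'-\theta(y,r)\,r'-d(y,r),\qquad\text{with equality at }(y',r')=(y,r).
\end{equation}
Condition (iii) says that there is a set $\mathcal R\subseteq[0,H]$ of full measure such that
\begin{equation}\label{eq:interim}
\E[\theta(Y,r)]=\Prob[X>r]\qquad\text{and}\qquad\E[d(Y,r)]\geq0\qquad\text{for all }r\in\mathcal R.
\end{equation}

The seller will use the report $y$ to draw a simulated value for $X$, run the old mechanism on that value, and deliver the first good through auxiliary one-good mechanisms. Running a mechanism on a simulated value, and settling the difference in money, goes back to the marginal mechanisms of Hart and Nisan (2017).

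\medskip
\begin{proof}[Proof that (iii) implies (i)]
\emph{Step 1: the simulated value.} By (F3), $\theta(y,\cdot)$ is nonincreasing. For each $y\geq0$ let $X_y$ be a random variable in $[0,H]$ with $\Prob[X_y>r]=\theta(y,r+)$ for $0\leq r<H$. By (\ref{eq:interim}), drawing $y$ from $Y$ and then drawing $X_y$ produces the distribution of $X$.

We realize $X_y$ as $x_y(\omega)$, where $\omega$ is uniform on $(0,1)$ and $x_y(\cdot)$ is the nonincreasing quantile function. Put $\beta(y):=B(y,H)\geq0$. By (F3),
\[
B(y,r)=\beta(y)+\E[(X_y-r)_+].
\]

\emph{Step 2: the auxiliary mechanisms.} For $\tau\in[0,1]$ put
\begin{equation}\label{eq:Btau}
B_\tau(y):=\min_{r\in[0,H]}\big(B(y,r)+\tau r\big)=\beta(y)+\int_0^\tau x_y(\omega)\,\mathrm d\omega.
\end{equation}
The equality is the usual formula for a tail expectation (cf.\ Rockafellar and Uryasev 2000). It holds because $\E[(X_y-r)_+]\geq\int_0^\tau(x_y(\omega)-r)\,\mathrm d\omega$, with equality when $x_y\geq r$ on $(0,\tau)$ and $x_y\leq r$ on $(\tau,1)$.

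The function $B_\tau$ is convex, being a partial minimum of a convex function. It is also nonnegative, nondecreasing, and nonexpansive. Let $a_\tau(y)\in[0,1]$ be its right derivative, and put $d_\tau(y):=y\,a_\tau(y)-B_\tau(y)$. Then $(a_\tau,d_\tau)$ is a one-good mechanism with payoff function $B_\tau$.

The function $B_\tau(y)$ is continuous in $(\tau,y)$, and $a_\tau(y)$ is an infimum of difference quotients. Hence $a_\tau(y)$ and $d_\tau(y)$ are upper semicontinuous in $(\tau,y)$. They are bounded for $y\leq H$.

\emph{Step 3: the auxiliary mechanisms lose no money.} Let $U\subseteq(0,\infty)$ be empty or an interval that is unbounded above, and put $\tau_U(y):=\Prob[X_y\in U]$. We claim that
\begin{equation}\label{eq:noloss}
\E\big[d_{\tau_U(Y)}(Y)\big]\geq0.
\end{equation}
Fix $(y,r)$ and write $\theta=\theta(y,r)$. By (\ref{eq:ic}) we have $B_\theta(y')\geq a(y,r)y'-d(y,r)$ for all $y'$, with equality at $y$. Therefore $a(y,r)\leq a_\theta(y)$, and so $d(y,r)\leq d_\theta(y)$. By (\ref{eq:interim}),
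\[
\E\big[d_{\theta(Y,r)}(Y)\big]\geq0\qquad\text{for all }r\in\mathcal R.
\]
If $U=[r,\infty)$ with $0<r\leq H$, take $r_n\in\mathcal R$ strictly increasing to $r$. If $U=(r,\infty)$ with $0\leq r<H$, take $r_n\in\mathcal R$ strictly decreasing to $r$. In both cases $\theta(y,r_n)\to\tau_U(y)$ for every $y$, and (\ref{eq:noloss}) follows from upper semicontinuity and Fatou's lemma. For every other $U$ we have $\tau_U(Y)=0=\tau_{[H,\infty)}(Y)$ almost surely, because $X<H$. This proves the claim.

\emph{Step 4: the new mechanism.} Let $(\tilde q,\tilde s)$ be any mechanism for $(X,Z)$, with payoff function $\tilde b$. Write $\tilde q=(\tilde q_1,\tilde q_Z)$. We may assume that $\tilde q_1(0,z)=0$ for all $z$: lowering this allocation changes no payment and no truthful payoff, and makes no misreport more attractive. For $\gamma\in(0,1)$ the set
\[
U(z,\gamma):=\{x:\tilde q_1(x,z)>\gamma\}
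\]
is then as in Step 3, by (F3). Given a report $(y,z)$, put $\tau(\gamma):=\tau_{U(z,\gamma)}(y)$ and define
\begin{gather*}
\hat q_1(y,z):=\int_0^1a_{\tau(\gamma)}(y)\,\mathrm d\gamma,\qquad\hat q_Z(y,z):=\E[\tilde q_Z(X_y,z)],\\
\hat s(y,z):=\E[\tilde s(X_y,z)]+\int_0^1d_{\tau(\gamma)}(y)\,\mathrm d\gamma.
\end{gather*}

The set $\{\omega:\tilde q_1(x_y(\omega),z)>\gamma\}$ is an initial interval of $(0,1)$ of length $\tau(\gamma)$. By (\ref{eq:Btau}) and Fubini's theorem, for every $y'$,
\[
\int_0^1\big(a_{\tau(\gamma)}(y)\,y'-d_{\tau(\gamma)}(y)\big)\,\mathrm d\gamma\ \leq\ \int_0^1B_{\tau(\gamma)}(y')\,\mathrm d\gamma\ =\ \beta(y')+\int_0^1\tilde q_1(x_y(\omega),z)\,x_{y'}(\omega)\,\mathrm d\omega.
\]
Therefore type $(y',z')$ gets from reporting $(y,z)$ at most
\[
\beta(y')+\int_0^1\Big(\tilde q(x_y(\omega),z)\cdot(x_{y'}(\omega),z')-\tilde s(x_y(\omega),z)\Big)\,\mathrm d\omega\ \leq\ \beta(y')+\E[\tilde b(X_{y'},z')],
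\]
where the last step is IC for $(\tilde q,\tilde s)$. All these inequalities are equalities when $(y,z)=(y',z')$, and the right-hand side is nonnegative. Thus $(\hat q,\hat s)$ is IC and IR.

Finally, $Z$ is independent of $Y$. By Step 1, the first term of $\hat s(Y,Z)$ has expectation $\E[\tilde s(X,Z)]$. By (\ref{eq:noloss}), applied for each $z$ and $\gamma$, the second term has a nonnegative expectation. Hence $\Rev(Y,Z)\geq\E[\tilde s(X,Z)]$.
\end{proof}

\subsection{Building Costs into Valuations}\label{sus:cost}

For the converse we must get from a comparison of total revenues to a mechanism that matches sales and payments at each $w$. A separation argument will do this, provided the revenue comparison survives when the seller has production costs that depend on the buyer's type. We show that such costs can be imitated by additional goods.

We work in a setup that will also serve in Section \ref{s:corr}. Let $S$ be a finite set of \emph{states}. For each $\sigma\in S$ let $X^\sigma$ and $Y^\sigma$ be random valuations in $[0,H)^k$ and $[0,H)^\ell$, respectively. Our hypothesis is that
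\begin{equation}\label{eq:hyp}
\Rev(X^J,Z)\leq\Rev(Y^J,Z)
\end{equation}
for every pair $(J,Z)$, consisting of a random state and a random valuation, that has finite support and is independent of $(X^\sigma,Y^\sigma)_{\sigma\in S}$. With one state and $k=\ell=1$, this is Theorem \ref{th:indep} (ii).

Fix finitely many \emph{cases} $j=1,\dots,n$. Case $j$ consists of a state $\sigma_j$ and a vector $w^j\in\R_+^k$ of values for $k$ \emph{test goods}. Write $X^j:=X^{\sigma_j}$ and $Y^j:=Y^{\sigma_j}$. An option is now a triple $o=(g,h,p)\in[0,1]^\ell\times[0,1]^k\times\R$, and its payoff to type $(j,y)$ is
\[
U(j,y;o):=g\cdot y+h\cdot w^j-p.
\]
An \emph{$\varepsilon$-scheme for $Y$} is a Borel assignment of an option $o(j,y)$ to each case $j$ and each $y\in[0,H]^\ell$ such that
\[
u(j,y):=U(j,y;o(j,y))\ \geq\ \max\{0,\ U(j,y;o(j',y'))-\varepsilon\}\qquad\text{for all }j,j',y,y'.
\]
These inequalities imply that the payments and payoffs of a scheme are bounded. Given weights $\pi_j>0$ that sum to $1$, and cost vectors $c^j\in\R^k$, the \emph{profit} of the scheme is
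\[
\sum_{j=1}^n\pi_j\,\E\big[p(j,Y^j)-c^j\cdot h(j,Y^j)\big].
\]
Schemes for $X$, and their profits, are defined in the same way.

\begin{lemma}\label{l:cost}
Assume (\ref{eq:hyp}). If some $0$-scheme for $X$ has profit $P$, then for all $\varepsilon,\eta>0$ some $\varepsilon$-scheme for $Y$ has profit at least $P-\eta$.
\end{lemma}

The construction has two ingredients. Each type is watched by a rare \emph{guard}, who values the test goods highly. Keeping the guard away forces the seller to waste some surplus whenever he sells the test goods, and this waste acts as the cost. In addition, the types are copied into many \emph{layers}, so that only incentive constraints pointing to lower layers matter. Averaging over the layers restores all the constraints, approximately.

\medskip
\begin{proof}
Add a constant $C$ to all coordinates of every $w^j$ and $c^j$, and add $C|h|$ to the payment of every option. This changes no payoff and no profit, and so we may assume that $c^j\geq0$. Let $K$ bound the payoffs $u$ of the given scheme for $X$.

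\emph{Step 1: the valuation $Z$.} Let $N$ be a large integer and put $\delta:=N^{-3}$. Let $M$ be large, depending on $N$. There are layers $t=1,\dots,N^2+1$. Layer $t$ has weight $\lambda_t:=1$, except for the top layer, which has weight $\lambda_{N^2+1}:=N$. Put
\[
M_t:=M(1+n\delta)^{t-1},\qquad\text{so that}\qquad M_t=M+\sum_{t'<t}n\,\delta M_{t'}.
\]
A \emph{node} is a pair $v=(j,t)$. The goods of $Z$ are the $k$ test goods and some \emph{extra goods}, namely a base good and one good for each node. Each node $v=(j,t)$ has a regular type $z_v$ and a guard $z_v^+$, as follows; the goods that are not listed have value $0$.
\[
\begin{array}{c|cccc|c}
&\text{test goods}&\text{base good}&\text{each good of a layer }t'<t&\text{good }v&\text{weight}\\ \hline\hline
z_v&w^j&M&\delta M_{t'}&\delta M_t&\lambda_t\pi_j\\
z_v^+&w^j+c^j/\delta&0&0&(1+\delta)M_t&\delta\lambda_t\pi_j
\end{array}
\]
Thus $z_v$ values the base good and the goods of lower layers at $M_t$ in total. All these vectors are distinct, and their total weight is $\Lambda:=(1+\delta)(N^2+N)$. Let $Z$ take them with probabilities proportional to their weights, and let $J:=\sigma_j$ when $Z$ belongs to a node $(j,t)$. Put
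\[
C_v:=(1+\delta)^2M_t+|c^j|+\delta|w^j|\qquad\text{and}\qquad A:=\sum_{v=(j,t)}\lambda_t\pi_jC_v.
\]

\emph{Step 2: a lower bound for $X$.} Let $v=(j,t)$, and let $(g,h,p)$ be the option of $(j,x)$ in the given scheme. Type $(x,z_v)$ receives $g$ and $h$, the base good, all the goods of lower layers, and the quantity
\[
\alpha:=1-\frac{K+c^j\cdot h/\delta}{M_t}
\]
of good $v$. For large $M$ we have $\alpha\in[1/2,1]$. He pays $p+M_t+\delta M_t\alpha$. Type $(x,z_v^+)$ receives the test goods and good $v$, and pays their full value to him, $|w^j|+|c^j|/\delta+(1+\delta)M_t$.

A regular type gets the payoff $u(j,x)\geq0$. In every regular option the extra goods are charged at no less than their value to him, and so, since we started from a $0$-scheme, he prefers no other regular option. A guard's option gives him at most $|w^j|-M<0$.

A guard $(x,z_v^+)$ gets the payoff $0$. His alternatives are the following.
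\begin{itemize}
\item A regular option of node $v$, with quantities $h$ and $\alpha$, gives him at most
\[
K+c^j\cdot h/\delta+(1+\delta)M_t\alpha-M_t-\delta M_t\alpha=0.
\]
\item A regular option of a higher layer contains good $v$, but charges at least $(1+\delta)M_t+\delta M/2$ for the extra goods. It gives him at most $K+|c^j|/\delta-\delta M/2$.
\item Any other regular option does not contain good $v$, and gives him at most $K+|c^j|/\delta-M$.
\item Another guard's option gives him at most $|w^j|+|c^j|/\delta-M$.
\end{itemize}
For large $M$ the last three bounds are negative. The assignment is thus IC and IR, and it extends to a mechanism by (F2).

The payment of $(x,z_v)$ plus $\delta$ times that of $(x,z_v^+)$ equals $p-c^j\cdot h+C_v-\delta K$. Therefore
\begin{equation}\label{eq:lower}
\Lambda\cdot\Rev(X^J,Z)\ \geq\ A+(N^2+N)(P-\delta K).
\end{equation}

\emph{Step 3: an upper bound for $Y$.} Let $(q,s)$ be any mechanism for $(Y^J,Z)$, with payoff function $b$. Consider a type $(y,z_v)$ with $v=(j,t)$ and $y\in[0,H]^\ell$. Let $g$, $h$, and $\alpha$ be his allocations of the goods of $Y$, the test goods, and good $v$. Let $\rho\leq M_t$ be the value to him of the other extra goods that he receives. Put
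\[
p:=s(y,z_v)-\rho-\delta M_t\alpha,\qquad o_t(j,y):=(g,h,p),\qquad u_t(j,y):=U(j,y;o_t(j,y)).
\]
Then $u_t(j,y)=b(y,z_v)\geq0$. A regular type of layer $t+1$ values every extra good at least as much as any regular type of layer $t$ does. Hence IC gives
\begin{equation}\label{eq:down}
u_{t+1}(j,y)\ \geq\ U(j,y;o_t(j',y'))\qquad\text{for all }j,j',y,y'\text{ and all }t\leq N^2.
\end{equation}

Since the guard $(y,z_v^+)$ can report $(y,z_v)$, we have
\[
b(y,z_v^+)\ \geq\ u_t(j,y)+c^j\cdot h/\delta+M_t\alpha-\rho.
\]
Using $u_t\geq0$ and $\rho\leq M_t$, we get
\[
s(y,z_v)=p+\rho+\delta M_t\alpha\ \leq\ p-c^j\cdot h+(1+\delta)M_t+\delta\,b(y,z_v^+).
\]
The guard pays at most his value for all the goods minus his payoff:
\[
s(y,z_v^+)\ \leq\ \ell H+|w^j|+|c^j|/\delta+(1+\delta)M_t-b(y,z_v^+).
\]
Hence $s(y,z_v)+\delta\,s(y,z_v^+)\leq p-c^j\cdot h+C_v+\delta\ell H$. Let $P_t$ be the profit formula evaluated at the assignment $o_t$. Then
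\begin{equation}\label{eq:upper}
\Lambda\cdot\E[s(Y^J,Z)]\ \leq\ A+\sum_t\lambda_t\,(P_t+\delta\ell H).
\end{equation}

\emph{Step 4: averaging.} Choose $(q,s)$ with revenue within $1/(2\Lambda)$ of $\Rev(Y^J,Z)$, which is finite. For large $N$, combining (\ref{eq:hyp}), (\ref{eq:lower}), and (\ref{eq:upper}) gives
\begin{equation}\label{eq:sum}
\sum_t\lambda_tP_t\ \geq\ (N^2+N)P-1.
\end{equation}
The constants in $O(\cdot)$ below depend on neither $N$ nor $M$. Put $K':=\ell H+\max_j|w^j|$. Since $c^j\geq0$, we have
\[
P_t\ \leq\ K'-\sum_j\pi_j\,\E[u_t(j,Y^j)]\ \leq\ K'.
\]
The top layer has weight $N$, and so (\ref{eq:sum}) yields $\E[u_{N^2+1}(j,Y^j)]=O(N)$ for each $j$. Since $b$ is nonexpansive, $u_{N^2+1}(j,y)=O(N)$ uniformly in $y\in[0,H]^\ell$.

Define $o:=N^{-2}\sum_{t\leq N^2}o_t$, whose payoffs are $u=N^{-2}\sum_{t\leq N^2}u_t\geq0$. By (\ref{eq:sum}) and $P_{N^2+1}\leq K'$, its profit is at least $P-O(1/N)$. By (\ref{eq:down}),
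\[
U(j,y;o(j',y'))\ \leq\ \frac1{N^2}\sum_{t\leq N^2}u_{t+1}(j,y)\ \leq\ u(j,y)+\frac{u_{N^2+1}(j,y)}{N^2}\ =\ u(j,y)+O(1/N).
\]
For large $N$, therefore, $o$ is the required scheme.
\end{proof}

\subsection{Replicating the Bundle}\label{sus:nec}

\begin{proposition}\label{p:rep}
Assume (\ref{eq:hyp}). Then there is an $(\ell+k)$-good mechanism $(q,s)$ such that, for every $\sigma\in S$ and almost every $w\in\R_+^k$,
\begin{align*}
\E[q_{\ell+i}(Y^\sigma,w)]&=\Prob[X_i^\sigma+w_i\geq H]\qquad\text{for }i=1,\dots,k,\\
\E[s(Y^\sigma,w)]&\geq H\sum_{i=1}^k\Prob[X_i^\sigma+w_i\geq H].
\end{align*}
\end{proposition}

With one state and $k=\ell=1$, this shows that (ii) implies (iii), and so completes the proof of Theorem \ref{th:indep}.

\medskip
\begin{proof}
\emph{Step 1: separation.} Fix an integer $m\geq1$. Take as cases all pairs $(\sigma,w)$ with $\sigma\in S$ and $w\in\{0,1/m,2/m,\dots,m\}^k$. Consider the $0$-scheme for $X$ that, for each $i$, sells good $i$ together with test good $i$ at price $H$ exactly when $x_i+w_i\geq H$. Let $\xi\in(\R^k\times\R)^n$ list its expected allocation of the test goods and its expected payment in each case.

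Let $\mathcal K$ be the set of all $(\bar h_j,\bar p_j)_{j\leq n}$ such that some $(1/m)$-scheme for $Y$ satisfies $\E[h(j,Y^j)]=\bar h_j$ and $\E[p(j,Y^j)]\geq\bar p_j$ for all $j$. The set $\mathcal K$ is nonempty and convex. We claim that $\xi$ lies in its closure.

If not, some linear functional $\sum_j(\zeta_j\cdot\bar h_j+\pi_j\bar p_j)$ is strictly larger at $\xi$ than its supremum over $\mathcal K$. The $\bar p_j$ may be lowered freely in $\mathcal K$, and so $\pi_j\geq0$. They are bounded above on $\mathcal K$, because $u\geq0$, and so the strict inequality persists when we slightly increase every $\pi_j$. We may thus take the $\pi_j$ to be positive, and normalize their sum to $1$. With $c^j:=-\zeta_j/\pi_j$ the functional is the profit, which contradicts Lemma \ref{l:cost}.

We therefore have a $(1/m)$-scheme $o_m=(g_m,h_m,p_m)$ for $Y$ that, in every case $(\sigma,w)$, satisfies the relations of the proposition up to an error of $1/m$. Let $u_m$ denote its payoffs.

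\emph{Step 2: the limit.} For $(y,w)\in\R_+^{\ell+k}$, let $b_m(y,w)$ be the supremum of $g\cdot y+h\cdot w-p$ over the null option and all options of $o_m$. This is a buyer payoff function, and $u_m\leq b_m\leq u_m+1/m$ at the types of the scheme. In a case $(\sigma,\mathbf 0)$ the expected payment is at least $-1/m$, and so
\[
b_m(\mathbf 0,\mathbf 0)\leq\E[b_m(Y^\sigma,\mathbf 0)]\leq\ell H+2.
\]
By the Arzel\`a--Ascoli theorem, we may pass to a subsequence along which $b_m$ converges locally uniformly to a buyer payoff function $b$. Let $(q,s)$ be a seller-favorable mechanism with payoff function $b$.

Fix $\sigma$. For every $y$, the convex function $b(y,\cdot)$ is differentiable almost everywhere. By Fubini's theorem, almost every $w$ in the interior of $\R_+^k$ is therefore such that $b(Y^\sigma,\cdot)$ is almost surely differentiable at $w$. Almost every $w$ also satisfies $\Prob[X_i^\sigma+w_i=H]=0$ for all $i$. Fix $w$ with both properties, and take grid points $w^{(m)}\to w$.

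The options $o_m((\sigma,w^{(m)}),y)$ are bounded uniformly in $m$ and in $y\in[0,H]^\ell$. For each $y$, every limit point $(g,h,p)$ of these options supports $b$ at $(y,w)$. Hence $p\leq s(y,w)$, by seller favorability. When $b(y,\cdot)$ is differentiable at $w$, we also have $h_i=q_{\ell+i}(y,w)$ for all $i$. Bounded convergence now gives the required equalities, and Fatou's lemma gives the required inequality.
\end{proof}

\noindent\textbf{Remarks.} \emph{(a)} By Theorem \ref{th:indep}, the validity of (iii) does not depend on the choice of the bound $H$.

\emph{(b)} If each of $k$ independent goods is replaced by a better one, keeping independence, then the revenue does not fall: make the replacements one at a time.

\emph{(c)} A better good need not first-order dominate. For example, the constant $Y=\E[X]$ is better than $X$. To verify (iii), give type $(\E[X],w)$ the first good for sure and the second with probability $\Prob[X+w\geq H]$, and charge him $H\cdot\Prob[X+w\geq H]+\E[X\,\mathbf 1_{X+w<H}]$. This is IC and IR, with payoff $\E[(X+w-H)_+]$, and it extends by (F2).

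\section{Characterization for Correlated Goods}\label{s:corr}

We now allow arbitrary correlation, and characterize the transformations of the valuations that can never help the seller.

\begin{theorema}\label{th:corr}
Let $\varphi:\R_+^\ell\to\R_+^k$ be a Borel function. The following are equivalent.
\begin{description}
\item[(i)] $\Rev(\varphi(Y),Z)\leq\Rev(Y,Z)$ for every random valuation $(Y,Z)$, where $Y$ has $\ell$ goods, $Z$ has any number of goods, and the correlation is arbitrary.
\item[(ii)] The same holds for every such $(Y,Z)$ with finite support.
\item[(iii)] There is a function $\beta:\R_+^\ell\to\R_+$ such that, for every $I\subseteq\{1,\dots,k\}$,
\[
\beta_I:=\beta+\sum_{i\in I}\varphi_i
\]
is a buyer payoff function with $\beta_I(\mathbf 0)=0$.
\end{description}
\end{theorema}

Condition (iii) is a quantitative form of delta-convexity in the sense of Vesel\'y and Zaj\'i\v cek (1989). For the cap $\varphi(y)=y\wedge t$ it holds with $\beta(y)=\sum_i(y_i-t_i)_+$.

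\medskip
\begin{proof}
Clearly (i) implies (ii).

\emph{(iii) implies (i).} Let $(q^I,s^I)$ be a mechanism with payoff function $\beta_I$. Since $\beta_I(\mathbf 0)=0$, we have $s^I\geq0$. Let $(q,s)$ be a mechanism for $(\varphi(Y),Z)$, with payoff function $b$, and let $q_Z$ be its allocation of the goods of $Z$.

Given a report $(y,z)$, put $x:=\varphi(y)$, and let $I$ be a random set that contains each $i\leq k$ independently with probability $q_i(x,z)$. Allocate $(\E_I[q^I(y)],\,q_Z(x,z))$, and charge $s(x,z)+\E_I[s^I(y)]$. Type $(y',z')$ gets from this report at most
\[
\E_I[\beta_I(y')]+q_Z(x,z)\cdot z'-s(x,z)=\beta(y')+q(x,z)\cdot(\varphi(y'),z')-s(x,z)\ \leq\ \beta(y')+b(\varphi(y'),z'),
\]
and gets exactly the right-hand side from reporting truthfully. The new mechanism is thus IC and IR, and it charges $(y,z)$ at least $s(\varphi(y),z)$.

\emph{(ii) implies (iii).} Let $S\subset\R_+^\ell$ be finite, and let $H$ exceed all coordinates of $y$ and $\varphi(y)$ for $y\in S$. For each state $y\in S$ take the constant valuations $X^y:=\varphi(y)$ and $Y^y:=y$. Then (ii) gives (\ref{eq:hyp}). Let $(q,s)$ be the mechanism of Proposition \ref{p:rep}, with payoff function $b$.

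For almost every $w$, each type $(y,w)$ with $y\in S$ receives exactly those test goods $i$ for which $\varphi_i(y)+w_i\geq H$, and pays at least $H$ times their number. A Lipschitz function is determined by its gradient almost everywhere and its value at one point. With $\beta(y):=b(y,\mathbf 0)\geq0$, we therefore have
\[
b(y,w)=\beta(y)+\sum_i(\varphi_i(y)+w_i-H)_+\qquad\text{for all }y\in S\text{ and all }w.
\]
Given $I$, choose $w$ outside the exceptional null set with $w_i>H$ for $i\in I$, and $w_i<H-\max_{y\in S}\varphi_i(y)$ for $i\notin I$. Every type $(y,w)$ with $y\in S$ then receives the same set $I$ of test goods. Let $q^I(y)$ be his allocation of the first $\ell$ goods, and put $s^I(y):=s(y,w)-H\cdot\#I$. By IC, for all $y,y'\in S$,
\begin{equation}\label{eq:finite}
s^I(y)\geq0\qquad\text{and}\qquad\beta_I(y)=q^I(y)\cdot y-s^I(y)\ \geq\ q^I(y')\cdot y-s^I(y').
\end{equation}

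In (\ref{eq:finite}) we have $q^I(y)\in[0,1]^\ell$ and $\beta(y),s^I(y)\in[0,|y|]$. Each constraint is closed and involves finitely many of these variables, and we have just shown that every finite set of constraints can be met. By Tychonoff's theorem, (\ref{eq:finite}) has a solution on all of $\R_+^\ell$, with $\beta\geq0$.

Each $\beta_I$ is then nonnegative and is a maximum of affine functions with gradients in $[0,1]^\ell$. By (F1) it is a buyer payoff function. Finally, $0\leq\beta_I(\mathbf 0)=-s^I(\mathbf 0)\leq0$.
\end{proof}

For one good the condition can be read off the graph of $\varphi$. Define the \emph{total increase} of a function $f:\R_+\to\R$ as the supremum of
\[
f(y_0)_++\sum_{i=1}^n\big(f(y_i)-f(y_{i-1})\big)_+\qquad\text{over all }0\leq y_0<\dots<y_n.
\]

\begin{corollary}\label{c:slope}
For $k=\ell=1$, the conditions of Theorem \ref{th:corr} hold if and only if $\varphi(y)=\int_0^yf$ for some function $f$ whose total increase is at most $1$.
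\end{corollary}

\begin{proof}
Condition (iii) says that $\varphi$ is a difference of two one-good payoff functions that vanish at $0$. Equivalently, $\varphi(y)=\int_0^y(f_1-f_0)$ for nondecreasing functions $f_0,f_1:\R_+\to[0,1]$. The total increase of $f_1-f_0$ is at most $1$.

Conversely, write $f=f_1-f_0$, where $f_1$ and $f_0$ are the cumulative increase and the cumulative decrease of $f$, starting from the value $0$. Then $f_1\leq1$. If $f_0$ ever exceeded $1$, then $f$ would eventually stay below a negative constant, contradicting $\varphi\geq0$. Hence $f_0\leq1$ as well.
\end{proof}

\section{Revenue under First-Order Dominance}\label{s:neg}

In this section we use Theorem \ref{th:indep} to obtain two strong forms of nonmonotonicity.

\begin{theorema}\label{th:neg}
In each of the following two cases there are bounded one-good valuations $X$ and $Y$ as described, and a finitely supported multi-good valuation $Z$ independent of them, such that $\Rev(Y,Z)<\Rev(X,Z)$.
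\begin{description}
\item[(i)] $X\geq1$ and $Y\geq C\cdot X$ everywhere, where $C\geq1$ is any given constant.
\item[(ii)] $X$ is uniform on $[0,1)$, and $Y$ first-order dominates $X$ and has a smooth positive density on $[0,1)$ with an increasing hazard rate.
\end{description}
\end{theorema}

We first derive from Theorem \ref{th:indep} a family of inequalities that involve only one-good demand curves. A \emph{network} is a finite set of vertices, with edge weights $\kappa_{ij}\geq0$ and exit weights $\kappa_i\geq0$, such that
\begin{equation}\label{eq:flow}
\kappa_i+\sum_j\kappa_{ij}\ \geq\ \sum_j\kappa_{ji}\qquad\text{for every }i.
\end{equation}
The weights act as multipliers on incentive constraints, as in Cai, Devanur, and Weinberg (2016) and Carroll (2017). For a valuation $X$ in $[0,H)$ put
\[
V(X):=\sup\Big\{\sum_i\kappa_i\,r_iu_i+\sum_{i,j}\kappa_{ij}\,r_i(u_i-u_j)\ :\ r_i\in[0,H],\ u_i=\Prob[X>r_i]\Big\}.
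\]
For a single vertex with exit weight $1$, this is $\Rev(X)$.

\begin{proposition}\label{p:net}
Let $X$ and $Y$ satisfy the conditions of Theorem \ref{th:indep}, and let $Y$ have no atoms. Then $V(X)\leq V(Y)$ for every network.
\end{proposition}

\begin{proof}
We use the notation of (\ref{eq:ic}) and (\ref{eq:interim}), and put $\bar G(y):=\Prob[Y>y]$. Take $r_i\in\mathcal R$, and put $u_i:=\Prob[X>r_i]$ and $D_i:=\E[d(Y,r_i)]\geq0$.

For $\gamma\in(0,1)$ let $\rho_i(\gamma):=\inf\{y\in[0,H]:a(y,r_i)>\gamma\}$, with $\rho_i(\gamma):=H$ if this set is empty. By (F3), $B(y,r_i)=B(0,r_i)+\int_0^1(y-\rho_i(\gamma))_+\,\mathrm d\gamma$ for $y\in[0,H]$. Hence, for $g\in[0,1]$,
\[
p_i(g):=\max_{y\in[0,H]}\big(gy-B(y,r_i)\big)=-B(0,r_i)+\int_0^g\rho_i(\gamma)\,\mathrm d\gamma.
\]
By (\ref{eq:ic}), for $y\in[0,H]$ we have $p_i(a(y,r_j))\leq d(y,r_j)+\theta(y,r_j)\,r_i$, with equality when $i=j$. Since $Y$ has no atoms, $\Prob[a(Y,r_j)>\gamma]=\bar G(\rho_j(\gamma))$. Taking expectations thus gives
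\[
\int_0^1\rho_i\,\bar G(\rho_j)\,\mathrm d\gamma\ \leq\ B(0,r_i)+D_j+r_iu_j,\qquad\text{with equality when }i=j.
\]
Since $B\geq0$, it follows that
\[
\int_0^1\rho_i\,\bar G(\rho_i)\,\mathrm d\gamma\geq r_iu_i+D_i,\qquad
\int_0^1\rho_i\big(\bar G(\rho_i)-\bar G(\rho_j)\big)\,\mathrm d\gamma\geq r_i(u_i-u_j)+D_i-D_j.
\]
Multiply these by $\kappa_i$ and $\kappa_{ij}$, and add. For each $\gamma$ the integrand on the left is at most $V(Y)$. On the right, the coefficient of each $D_i$ is nonnegative by (\ref{eq:flow}). Thus $V(Y)$ is at least the objective of $V(X)$ at $(r_i)_i$.

It remains to note that the supremum defining $V(X)$ may be taken over $r_i\in\mathcal R$. Indeed, $\mathcal R$ is dense, and $\Prob[X>r]$ is right-continuous everywhere and continuous at $H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:neg}]
In each case we give an atomless $Y$ and a network with $V(Y)<V(X)$. By Proposition \ref{p:net}, condition (ii) of Theorem \ref{th:indep} then fails, which is the claim.

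(i) Take an integer $n\geq8C$, let $\omega$ be uniform on $(0,1]$, and put
\[
X:=2^{\min\{n,\lfloor\log_2(1/\omega)\rfloor\}}\qquad\text{and}\qquad Y:=\frac{2C}{\omega+2^{-n}}.
\]
Then $Y\geq C\min\{1/\omega,2^n\}\geq C\cdot X$, and both are less than $H:=2^{n+1}C$.

Put $L:=2n$. The network has vertices $0,\dots,L$, with $\kappa_{i,i+1}=L+1$ and $\kappa_{i+1,i}=L$ for $i<L$, and exit weight $\kappa_L=1$. All other weights are $0$. Then (\ref{eq:flow}) holds, and the objective is
\begin{equation}\label{eq:path}
r_Lu_L+\sum_{i<L}(u_i-u_{i+1})\big(r_i-L(r_{i+1}-r_i)\big).
\end{equation}

For $X$, take $r_{2i}=2^i-\varepsilon$ for $i\leq n$ and $r_{2i+1}=2^i$ for $i<n$, where $\varepsilon>0$ is small. Then $u_{2i}=2^{-i}$ and $u_{2i+1}=2^{-i-1}$. In the sum, the terms with an odd index vanish, and each of the $n$ terms with an even index tends to $1/2$ as $\varepsilon\to0$. Also $r_Lu_L\to1$. Hence $V(X)\geq n/2+1>4C$.

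For $Y$, the probability $\Prob[Y>r]$ is $2C/r-2^{-n}$ truncated to $[0,1]$, and so $r_Lu_L\leq2C$. Term $i$ of the sum in (\ref{eq:path}) can be positive only if $0<r_{i+1}-r_i<r_i/L$. In that case
\[
u_i-u_{i+1}\ \leq\ 2C\Big(\frac1{r_i}-\frac1{r_{i+1}}\Big)\ \leq\ \frac{2C}{Lr_i},
\]
and the term is at most $2C/L$. Hence $V(Y)\leq4C<V(X)$.

(ii) Let $H=1$. Take three vertices, with $\kappa_{13}=2$, $\kappa_{32}=\kappa_{21}=1$, exit weight $\kappa_3=1$, and all other weights $0$. Then (\ref{eq:flow}) holds, and the objective is
\[
r_3u_3+2r_1(u_1-u_3)+r_3(u_3-u_2)+r_2(u_2-u_1).
\]
For the uniform $X$ we have $u_i=1-r_i$, and the objective becomes
\[
\Phi(r)=r_3-2r_1^2-r_2^2-2r_3^2+r_1r_2+r_2r_3+2r_1r_3.
\]
This function is strictly concave, and its gradient vanishes at $r^*=(5/12,\,1/2,\,7/12)$. Thus $r^*$ is its unique maximizer.

Let $\eta\geq0$ be a smooth function that vanishes outside $[0.45,0.55]$, with $\eta(1/2)=1$. Define $Y$ by $\Prob[Y>r]=1-r+\varepsilon\eta(r)$ for $r\in[0,1]$. For small $\varepsilon>0$ this $Y$ has all the stated properties. Its objective is $\Phi+\varepsilon\Psi$, where $\Psi$ is continuous and
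\[
\Psi(r^*)=(r_2^*-r_3^*)\,\eta(r_2^*)=-1/12.
\]
We have $\Psi\leq-1/24$ on a neighborhood of $r^*$, and outside this neighborhood $\Phi$ is bounded away from its maximum. Hence $V(Y)<\Phi(r^*)=V(X)$ for small $\varepsilon$.
\end{proof}

\section{Open Problems}\label{s:open}

We end with questions that our results do not settle.

\begin{enumerate}
\item The valuation $Z$ of Lemma \ref{l:cost} has many correlated goods. Condition (iii) of Theorem \ref{th:indep} is still sufficient when the goods of $Z$ must be independent, or when $Z$ is a single good. We do not know whether it is then necessary.

\item Theorem \ref{th:indep} compares single goods. For a correlated \emph{group} of goods that is independent of the rest, Proposition \ref{p:rep} gives a necessary condition, and Theorems \ref{th:hr} and \ref{th:corr} give sufficient ones. An exact condition is missing.

\item Topping up requires the good to be available to the buyer, and useful to him whatever else he gets. Our proof of Theorem \ref{th:hr} therefore covers neither several buyers nor a unit-demand buyer. Which orders make the revenue monotonic in these settings?
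\end{enumerate}

\appendix

\section{Appendix: Finite Supports}

Let $X$ and $Y$ in Theorem \ref{th:indep} have finite supports, and let $0=r_0<r_1<\dots<r_n=H$ list $0$, $H$, and the values of $X$.

\begin{proposition}
$Y$ is better than $X$ if and only if there are $(a_{yi},\theta_{yi},d_{yi})\in[0,1]^2\times\R$, for each value $y$ of $Y$ and each $i=1,\dots,n$, such that
\begin{gather*}
a_{yi}\,y-\theta_{yi}\,r-d_{yi}\ \geq\ \max\{0,\ a_{y'j}\,y-\theta_{y'j}\,r-d_{y'j}\}\qquad\text{for all }y,y',i,j\text{ and }r\in\{r_{i-1},r_i\},\\
\E[\theta_{Yi}]=\Prob[X\geq r_i]\qquad\text{and}\qquad\E[d_{Yi}]\geq0\qquad\text{for all }i.
\end{gather*}
\end{proposition}

\begin{proof}
Given a solution, assign $(a_{yi},\theta_{yi},d_{yi})$ to $(y,r)$ for $r\in(r_{i-1},r_i]$. The incentive and participation constraints are affine in $r$, and so they hold on the whole interval. Changing back to the variable $w$ and applying (F2) gives a mechanism that satisfies Theorem \ref{th:indep} (iii).

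Conversely, assume (\ref{eq:ic}) and (\ref{eq:interim}). On $(r_{i-1},r_i)$ the function $\E[\theta(Y,\cdot)]$ is almost everywhere constant, and each $\theta(y,\cdot)$ is nonincreasing. Hence $\theta(y,\cdot)$ is constant there for each value $y$ of $Y$. Pick $r\in\mathcal R\cap(r_{i-1},r_i)$, and let $(a_{yi},\theta_{yi},d_{yi})$ be the option of $(y,r)$. By (F3), this option gives the payoff $B(y,r')$ to type $(y,r')$ for all $r'\in[r_{i-1},r_i]$. All the constraints follow.
\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}
\begin{list}{}{\leftmargin 1.8em \itemindent -1.8em \itemsep 0pt}
\item Ben Moshe, R., S. Hart, and N. Nisan (2022), ``Monotonic Mechanisms for Selling Multiple Goods,'' arXiv 2210.17150.
\item Bikhchandani, S. and D. Mishra (2022), ``Rank-Preserving Multidimensional Mechanisms,'' arXiv 2209.10137.
\item Blackwell, D. (1953), ``Equivalent Comparisons of Experiments,'' \emph{Annals of Mathematical Statistics} 24, 265--272.
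\item Cai, Y., N. R. Devanur, and S. M. Weinberg (2016), ``A Duality Based Unified Approach to Bayesian Mechanism Design,'' \emph{STOC 2016}.
\item Carroll, G. (2017), ``Robustness and Separation in Multidimensional Screening,'' \emph{Econometrica} 85, 453--488.
\item Hart, S. and N. Nisan (2017), ``Approximate Revenue Maximization with Multiple Items,'' \emph{Journal of Economic Theory} 172, 313--347.
\item Hart, S. and P. J. Reny (2015), ``Maximal Revenue with Multiple Goods: Nonmonotonicity and Other Observations,'' \emph{Theoretical Economics} 10, 893--922.
\item Jin, Y. and P. Lu (2026), ``Benchmark-Tight Approximation Ratio of Simple Mechanism for a Unit-Demand Buyer,'' arXiv 2606.10169.
\item Milgrom, P. R. (1981), ``Good News and Bad News: Representation Theorems and Applications,'' \emph{Bell Journal of Economics} 12, 380--391.
\item Myerson, R. B. (1981), ``Optimal Auction Design,'' \emph{Mathematics of Operations Research} 6, 58--73.
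\item Rockafellar, R. T. and S. Uryasev (2000), ``Optimization of Conditional Value-at-Risk,'' \emph{Journal of Risk} 2(3), 21--41.
\item Rubinstein, A. and S. M. Weinberg (2015), ``Simple Mechanisms for a Subadditive Buyer and Applications to Revenue Monotonicity,'' arXiv 1501.07637.
\item Shaked, M. and J. G. Shanthikumar (2007), \emph{Stochastic Orders}, Springer.
\item Vesel\'y, L. and L. Zaj\'i\v cek (1989), ``Delta-Convex Mappings between Banach Spaces and Applications,'' \emph{Dissertationes Mathematicae} 289.
\item Wang, Z. and P. Tang (2014), ``Optimal Mechanisms with Simple Menus,'' \emph{EC 2014}; arXiv 1311.5966.
\item Yao, A. C.-C. (2018), ``On Revenue Monotonicity in Combinatorial Auctions,'' \emph{SAGT 2018}; arXiv 1709.03223.
\end{list}

\end{document}
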